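\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\Haj}{\mathrm{HAJ}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
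\renewcommand{\L}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\limd}{\xrightarrow{d}}

\title{Necessary and sufficient conditions for normality of direct effect estimators under network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bernoulli experiment with anonymous interference, the Horvitz--Thompson and H\'ajek estimators of the average direct effect can be asymptotically normal even when the exposure graph is dense. Park and Wager proved this for finite populations that converge to a graph limit, under restrictions on the edge density, the limiting kernel and the degrees. We determine exactly which graphs allow such a result. The answer is expressed through the load of a unit, the sum of the reciprocal degrees of its neighbors. Along a convergent graph sequence, the Park--Wager limit holds for all convergent outcomes if and only if the mean squared load tends to its analogue for the kernel and that value is finite. Along an arbitrary graph sequence, $\sqrt n$-asymptotic normality holds for all outcomes if and only if the mean squared load is bounded and the largest load is $o(\sqrt n)$. Both results use one equicontinuous derivative of the outcome functions in place of three bounded ones. With two bounded derivatives, we prove a Berry--Esseen bound that holds on every graph, and show that the Horvitz--Thompson estimator attains its order. As a consequence, we characterize the graphons for which the random-graph central limit theorem of Li and Wager holds.
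\end{abstract}

\section{Introduction}

In a design-based analysis of a network experiment, the exposure graph and the potential outcomes are held fixed and only the treatments are random. Whether an estimator is approximately normal is then a property of the population at hand. Since the potential outcomes are unknown, it is natural to ask which graphs guarantee normality for every reasonable choice of outcomes.

\citet{PW} give one answer under anonymous interference, where an outcome responds to the unit's own treatment and to the treated share of its neighbors. Their main theorem states that the Horvitz--Thompson (HT) and H\'ajek estimators of the average direct effect are $\sqrt n$-asymptotically normal, with explicit variances, when the graphs and outcomes converge jointly at a density scale $\rho_n$ and the limiting kernel is $\L$. It assumes three bounded derivatives of the outcome functions, together with
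\begin{equation}\label{eq:PW}
\begin{gathered}
\liminf_n\frac{\log\rho_n}{\log n}>-1,\qquad \L\in L^4,\qquad \inf_u\int_0^1\min\{1,\L(u,v)\}\,dv>0,\\
\sum_i\deg(i)^4=O(n^5\rho_n^4),\qquad \liminf_n\ \min_i\frac{\deg(i)}{n\rho_n}>0.
\end{gathered}
\end{equation}
A single unit of small degree violates \eqref{eq:PW}. So do the graphs in their simulations, where the normal approximation is nevertheless accurate.

In this paper, we replace \eqref{eq:PW} by one condition that is both necessary and sufficient (Theorem~\ref{thm:conv}). It concerns the \emph{load} $\sum_{i\sim j}1/\deg(i)$, which is the total change in the exposures of other units caused by treating unit $j$. We then drop convergence and characterize all graph sequences on which the two estimators are $\sqrt n$-asymptotically normal (Theorem~\ref{thm:iff}). Finally, we bound the error of the normal approximation on an arbitrary finite graph in terms of the largest load and the standard error (Theorem~\ref{thm:BE}). Theorems~\ref{thm:iff} and~\ref{thm:BE} apply equally to bounded-degree graphs, dense graphs and mixtures of the two.

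\subsection{Related Work}

Our starting point is \citet{PW}, whose notion of convergence extends the graph limits of \citet{LS} and \citet{BCCZ}. They obtain their theorem by coupling the fixed population to a random one and invoking \citet[Theorem~4]{LW}. The linear approximation to the estimators and the form of the limiting variances are due to \citet{LW}, who assume $\L\in L^2$ and the first and third conditions in \eqref{eq:PW}. Park and Wager suggest that a direct argument might need weaker conditions. Our proofs are direct and use neither theorem.

Much of design-based theory restricts neighborhood sizes \citep{SAH,Leung}. Closer to us, \citet{LLL} prove a central limit theorem for the HT estimator when outcomes are additive and linear in the treatments. The requirement that the largest load be $o(\sqrt n)$ appears there as part of Assumption~4. They also assume vanishing edge density and a bounded operator norm for the row-normalized adjacency matrix. For the direct effect, Theorem~\ref{thm:BE} and the remarks following it remove these two assumptions and the linear model, and supply a rate. \citet{Lu26} give central limit theorems on dense graphs under smoothness and influence restrictions. We know that work only through the summary in \citet{PW} and do not compare hypotheses one by one. However, Theorem~\ref{thm:iff} is an equivalence, so no graph condition that ensures $\sqrt n$-asymptotic normality for all smooth anonymous outcomes can be weaker than ours.

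On the technical side, Proposition~\ref{prop:stein} is a second-order Poincar\'e inequality in the spirit of \citet{Chatterjee}. Its proof uses a martingale representation inside Stein's method, as in \citet{PT} and \citet{Dung}. It also uses the monotonicity argument of \citet{SZ}, which \citet{ERTZ} adapted to binary variables. What we add is an estimate of the resulting error terms that involves only the first power of the standard deviation. Lemma~\ref{lem:op}(a) is a variant of the cut-norm continuity of degree-normalized graphons proved by \citet{DGKR}.

\section{Model and Preliminaries}

Section~\ref{sec:setting} fixes the experiment and the estimators. Section~\ref{sec:loads} defines loads for graphs and for their limits.

\subsection{Problem Setting}\label{sec:setting}

Let $G_n$ be a simple undirected graph on $[n]$, identified with its adjacency matrix, and put
\[
d_i=\deg(i)\vee1,\qquad P_{ij}=G_n(i,j)/d_i .
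\]
The treatments $W_1,\dots,W_n$ are independent $\mathrm{Ber}(\pi)$ variables, with $\pi\in(0,1)$ fixed. We write $\eps_i=W_i-\pi$ and $q=\pi(1-\pi)$. Unit $i$ has outcome $Y_i=f_i(W_i,R_i)$, where $R_i=\sum_jP_{ij}W_j$, and we collect the outcome functions in $v_n=(f_1,\dots,f_n)$.

Fix $C>0$ and a nondecreasing $\omega:[0,\infty)\to[0,2C]$ with $\omega(t)\to0$ as $t\to0$. With primes denoting derivatives in the exposure, let
\[
\F_1=\big\{f:\{0,1\}\times[0,1]\to\R\ :\ |f|\le C,\ |f'|\le C,\ |f'(w,x)-f'(w,y)|\le\omega(|x-y|)\big\}.
\]
Let $\F_2$ be the special case $\omega(t)=C\min\{t,2\}$. It contains the class used by \citet{PW}.

The average direct effect is $\overline\tau_n=n^{-1}\sum_i\E[f_i(1,R_i)-f_i(0,R_i)]$. With $\overline W=n^{-1}\sum_iW_i$ and $S_w=\sum_i1\{W_i=w\}f_i(w,R_i)$, the two estimators are
\[
\hat\tau_n^{\HT}=\frac1n\Big(\frac{S_1}{\pi}-\frac{S_0}{1-\pi}\Big),\qquad
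\hat\tau_n^{\Haj}=\frac1n\Big(\frac{S_1}{\overline W}-\frac{S_0}{1-\overline W}\Big),
\]
where $0/0=0$. We write $Z_n=\sqrt n(\hat\tau_n-\overline\tau_n)$, adding a superscript when the estimator matters. Throughout, $K$ is a positive constant that depends only on $\pi$ and may change from line to line.

\subsection{Loads and Graph Limits}\label{sec:loads}

\begin{definition}[Load]
The load of unit $j$ is $h_n(j)=\sum_iP_{ij}=\sum_{i\sim j}1/\deg(i)$. We set $H_n=1+\max_jh_n(j)$.
\end{definition}

The loads have mean at most one, and all equal one on a regular graph of positive degree. We identify vectors and matrices indexed by $[n]$ with step functions on $[0,1]$ and $[0,1]^2$. The symbol $\norm\cdot_p$ is the $L^p$ norm of such functions, so that $\norm{h_n}_2^2=n^{-1}\sum_jh_n(j)^2$. Without a subscript, $\norm\cdot$ is the Euclidean norm or the corresponding operator norm. A \emph{kernel} is a symmetric integrable function $\L:[0,1]^2\to[0,\infty)$, and a \emph{graphon} is a kernel bounded by one. The cut norm is $\norm A_\square=\sup_{S,T}|\int_{S\times T}A|$.

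\begin{definition}[Convergence; \citealp{PW}]\label{def:conv}
Let $\rho_n\in(0,1]$, let $\L$ be a kernel, and let $\ell(t,w,x)$ be measurable with $\ell(t,\cdot,\cdot)\in\F_1$ for all $t\in[0,1]$. The populations $(G_n,v_n)$ converge to $(\L,\ell)$ at scale $\rho_n$ if, after a relabeling of the units for each $n$,
\begin{enumerate}[label=(\alph*)]
\item $\norm{\rho_n^{-1}G_n-\L}_\square\to0$,
\item $\norm{v_n(\cdot,w,x)-\ell(\cdot,w,x)}_1\to0$ for every $(w,x)$.
\end{enumerate}
\end{definition}

Relabeling does not change the law of $Z_n$, so we assume that it has been carried out. For a kernel $\L$, define
\[
\lambda(u)=\int_0^1\L(u,v)\,dv,\qquad\Omega=\{\lambda>0\},\qquad
(\T b)(v)=\int_\Omega b(u)\frac{\L(u,v)}{\lambda(u)}\,du,\qquad h=\T1 .
\]
The function $h$ is the load profile of the kernel. An isolated unit has exposure zero, so we put $x(u)=\pi1_\Omega(u)$ and
\[
\cR(u)=\frac{\ell(u,1,x(u))}{\pi}+\frac{\ell(u,0,x(u))}{1-\pi},\qquad
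\cQ=\T\big[\ell'(\cdot,1,\pi)-\ell'(\cdot,0,\pi)\big].
\]
Regarding $\cR$ and $\cQ$ as random variables on $[0,1]$ with Lebesgue measure, let
\begin{equation}\label{eq:V}
V^{\HT}=q\,\E[(\cR+\cQ)^2],\qquad V^{\Haj}=q\big(\Var(\cR+\cQ)+(\E\cQ)^2\big).
\end{equation}
When $\lambda>0$ almost everywhere, these are the variances of \citet{LW} and \citet{PW}.

\section{Central Limit Theorems}

Each theorem in this section holds for the HT estimator and for the H\'ajek estimator separately. We begin with convergent populations.

\begin{condition}[Convergent Loads]\label{cond:conv}
We have $h\in L^2$ and $n^{-1}\sum_jh_n(j)^2\to\int_0^1h(u)^2\,du$.
\end{condition}

\begin{theorem}\label{thm:conv}
Let $\L$ be any kernel. Suppose that $\norm{\rho_n^{-1}G_n-\L}_\square\to0$ and $n\rho_n\to\infty$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all outcomes $v_n\in\F_1^n$ and limits $\ell$ satisfying Definition~\ref{def:conv}(b), the variance $V$ in \eqref{eq:V} is finite and $\sqrt n(\hat\tau_n-\overline\tau_n)\limd N(0,V)$.
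\item Condition~\ref{cond:conv} holds.
\end{enumerate}
If $\lambda>0$ almost everywhere, both are equivalent to uniform integrability of $\{h_n^2\}$.
\end{theorem}

This contains the main theorem of \citet{PW}. Indeed, $h_n(j)\le\deg(j)/\min_id_i$, so \eqref{eq:PW} gives $\norm{h_n}_4=O(1)$ as well as $\lambda>0$.

Without convergence, the variance need not have a limit. We say that an estimator is \emph{$\sqrt n$-asymptotically normal} if every subsequence of $Z_n$ has a further subsequence that converges in law to $N(0,V)$ for some $V\in[0,\infty)$.

\begin{condition}[Balanced Loads]\label{cond:bal}
We have $\sum_jh_n(j)^2=O(n)$ and $\max_jh_n(j)=o(\sqrt n)$.
\end{condition}

\begin{theorem}\label{thm:iff}
Let $\{G_n\}$ be any sequence of graphs. The estimator is $\sqrt n$-asymptotically normal for every sequence $v_n\in\F_1^n$ if and only if Condition~\ref{cond:bal} holds.
\end{theorem}

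In both theorems, necessity is shown by giving every unit the outcome function
\begin{equation}\label{eq:fstar}
f^*(w,x)=C(w-1+\pi)(x-\pi).
\end{equation}
As $f^*$ is linear in $x$, further smoothness assumptions would not weaken either condition. Our third result is nonasymptotic.

\begin{theorem}\label{thm:BE}
For every graph $G_n$ and every $v_n\in\F_2^n$ with $\sd(\hat\tau_n)>0$,
\[
\sup_{z\in\R}\left|\P\left(\frac{\hat\tau_n-\overline\tau_n}{\sd(\hat\tau_n)}\le z\right)-\Phi(z)\right|\le\frac{KC\,H_n}{n\,\sd(\hat\tau_n)} .
\]
For the HT estimator one may take $K=10/q$.
\end{theorem}

If $n\Var(\hat\tau_n)$ is bounded away from zero, the error is $O(H_n/\sqrt n)$. It then vanishes whenever $\max_id_i/\min_id_i=o(\sqrt n)$, whether or not the estimator is $\sqrt n$-consistent. Under \eqref{eq:PW} it is $O(n^{-1/4})$, and $O(n^{-1/2})$ if also $\rho_n=1$. Example~\ref{ex:stars} shows that the order of the bound is attained.

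Theorem~\ref{thm:BE} extends beyond anonymous interference. Let $D_j$ denote the change in a quantity when $W_j$ is switched from $0$ to $1$. Let $P$ be any nonnegative matrix with zero diagonal and row sums at most one, and define the loads as its column sums. The proof uses only that
\begin{equation}\label{eq:general}
|Y_i|\le C,\qquad|D_jY_i|\le CP_{ij},\qquad|D_jD_kY_i|\le CP_{ij}P_{ik}\qquad(i,j,k\text{ distinct}).
\end{equation}
This allows directed and weighted graphs, and includes the additive model of \citet{LLL}.

\subsection{Proof Sketch}

When many units have small degree, the estimators need not be close to linear functions of the treatments. We therefore apply the following inequality to the estimator itself.

\begin{proposition}\label{prop:stein}
Let $F$ be a function of $W_1,\dots,W_n$ with variance $\sigma^2>0$. Suppose that $|D_jF|\le\beta$ for all $j$, and that $|D_jD_kF|\le M_{jk}$ for all $j\ne k$, where $M$ is symmetric with nonnegative entries. Then
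\[
\sup_z\big|\P(F-\E F\le\sigma z)-\Phi(z)\big|\le\frac{2\beta+4\norm M}{\sigma}.
\]
\end{proposition}

For $F=n\hat\tau_n^{\HT}$, we can take $M$ proportional to $P+P^\top+P^\top P$, and then both $\beta$ and $\norm M$ are $O(H_n)$. This gives Theorem~\ref{thm:BE}, and smoothing the outcomes gives sufficiency in Theorem~\ref{thm:iff}.

For Theorem~\ref{thm:conv}, cut-norm convergence shows that the load generated by units in $\Omega$ converges to $h$ in $L^1$. Hence $\liminf\norm{h_n}_2\ge\norm h_2$ always holds, and Condition~\ref{cond:conv} says that there is no excess. This upgrades the convergence of $P^\top b$ to $\T b$ from $L^1$ to $L^2$ for bounded $b$. The upgrade controls both the linearization error and the limiting variance. Complete proofs are in the Appendix.

\subsection{Random-Graph Models}

In the model of \citet{LW}, the types $U_1,\dots,U_n$ are independent and uniform on $[0,1]$, and $f_i=\ell(U_i,\cdot,\cdot)$. Given the types, edges appear independently with probabilities $\min\{1,\rho_n\L(U_i,U_j)\}$. We assume either that $\rho_n=1$ and $\L$ is a graphon, or that $\rho_n\to0$ and $n\rho_n\to\infty$. Let
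\[
\lambda_*(u)=\int_0^1\min\{1,\L(u,v)\}\,dv,\qquad h_*(v)=\int_\Omega\frac{\L(u,v)}{\lambda_*(u)}\,du .
\]
Note that $h_*\ge h$, with equality for graphons.

\begin{corollary}\label{cor:random}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $h_*\in L^2$, then for every $\ell$ the conditional law of $Z_n$ given the population converges weakly, in probability, to $N(0,V)$ with $V$ as in \eqref{eq:V}. In particular, $Z_n\limd N(0,V)$ unconditionally.
\item If $h\notin L^2$ and every unit has outcome function $f^*$, then almost surely the conditional laws of $Z_n$ are not tight.
\end{enumerate}
\end{corollary}

For graphons, the conditional central limit theorem therefore holds for all outcomes exactly when $h\in L^2$, however slowly the average degree grows. The hypotheses of \citet{LW} give $\lambda_*\ge c>0$ and $\lambda\in L^2$, so $h_*\le\lambda/c$ and part (a) applies.

\section{Examples}

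The first two examples lie outside \eqref{eq:PW}. The others show how the conclusions can fail.

\begin{example}[Half graph]
The simulations of \citet{PW} use $G_n(i,j)=1\{i\ne j,\ i+j>n\}$, whose limit is $1\{u+v>1\}$. Here $\deg(i)\ge i/2$, so
\[
h_n(j)\le2\sum_{i>n-j}\frac1i\le2+2\log\frac n{n-j+1}.
\]
Thus $\norm{h_n}_4=O(1)$, and Theorem~\ref{thm:conv} proves the limit that they observed numerically. For outcomes in $\F_2$ with $V>0$, Theorem~\ref{thm:BE} gives the rate $n^{-1/2}\log n$. Since $h(v)=-\log(1-v)$, Corollary~\ref{cor:random} covers their dense and sparse graphon samples as well.
\end{example}

\begin{example}[A threshold among graphons]
Let $\L(u,v)=1\{u^a+v^a>1\}$ with $a>1$. Then $\lambda(u)=1-(1-u^a)^{1/a}$ lies between $u^a/a$ and $u^a$, and integration gives $1+h(v)\asymp(1-v)^{1/a-1}$. By Corollary~\ref{cor:random}, the central limit theorem holds for all outcomes exactly when $a<2$.

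These graphs also violate the condition $\norm P=O(1)$. For $b=1_{[0,t]}$, the function $\T b$ has integral $t$ and support of measure at most $t^a$, so $\norm{\T b}_2^2\ge t^{1-a}\norm b_2^2$. Lemma~\ref{lem:op}(a) and Fatou's lemma then give $\norm P\to\infty$.
\end{example}

\begin{example}[Stars]\label{ex:stars}
Take $k$ disjoint stars with $m$ leaves each, and leave the other units isolated, so that $H_n=m+1$. Give the leaves the outcome function $f^*$ and all other units the outcome zero. Then $n\hat\tau_n^{\HT}$ is $Cm$ times a centered $\mathrm{Bin}(k,\pi)$ variable. It has an atom of mass at least $1/(K\sqrt k)$, while the bound in Theorem~\ref{thm:BE} is at most $K/\sqrt k$. Hence the bound is attained up to a constant for all $k$ and $m$. For $k=1$ and $m=\lfloor\sqrt n\rfloor$, the limit of $Z_n^{\HT}$ has two atoms.
\end{example}

\begin{example}[Convergence alone does not determine the variance]
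Take $\lfloor\sqrt n\rfloor$ stars with $\lfloor n^{1/4}\rfloor$ leaves each, and a clique on the remaining units. These graphs converge to $\L=1$, for which $h=1$, but $\norm{h_n}_2^2\to2$. Condition~\ref{cond:bal} holds and Condition~\ref{cond:conv} fails. If all units have outcome function $f^*$, then by Lemma~\ref{lem:test} the limit is normal with twice the variance in \eqref{eq:V}.
\end{example}

\begin{example}[Lipschitz outcomes do not suffice]
On the complete graph, let $f_i(w,x)=(w-1+\pi)|x-\pi|$. Then $\hat\tau_n^{\HT}=|\overline W-\pi|+O(1/n)$, so $Z_n^{\HT}\limd\sqrt q\,(|Z|-\E|Z|)$ for a standard normal $Z$. Thus $\F_1$ cannot be replaced by a Lipschitz class in Theorems~\ref{thm:conv} and~\ref{thm:iff}.
\end{example}

\section{Discussion}

For smooth anonymous outcomes, $\sqrt n$-asymptotic normality of the two estimators is decided by the loads. A graph limit serves to identify the variance, and it does so precisely when it accounts for all of the squared load. The loads can be computed from the exposure graph before the experiment is run.

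We leave two questions open. When the mean squared load is unbounded, an estimator may still be normal after division by its own standard deviation. Theorem~\ref{thm:BE} gives a sufficient condition for this, but we have no graph-by-graph characterization. We also do not address estimation of the variance.

\begin{thebibliography}{99}
\bibitem[Borgs et~al.(2019)]{BCCZ} C.~Borgs, J.~Chayes, H.~Cohn and Y.~Zhao. An $L^p$ theory of sparse graph convergence I. \emph{Trans. Amer. Math. Soc.}, 372, 2019.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chatterjee(2009)]{Chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.
\bibitem[Chen et~al.(2011)]{CGS} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
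\bibitem[Diao et~al.(2016)]{DGKR} P.~Diao, D.~Guillot, A.~Khare and B.~Rajaratnam. Model-free consistency of graph partitioning. arXiv:1608.03860, 2016.
\bibitem[Dung(2018)]{Dung} N.~T. Dung. Poisson and normal approximations for the measurable functions of independent random variables. arXiv:1807.10925, 2018.
\bibitem[Eichelsbacher et~al.(2021)]{ERTZ} P.~Eichelsbacher, B.~Redno\ss, C.~Th\"ale and G.~Zheng. A simplified second-order Gaussian Poincar\'e inequality in discrete setting with applications. arXiv:2108.05216, 2021.
\bibitem[Leung(2022)]{Leung} M.~P. Leung. Causal inference under approximate neighborhood interference. \emph{Econometrica}, 90, 2022.
\bibitem[Li and Wager(2022)]{LW} S.~Li and S.~Wager. Random graph asymptotics for treatment effect estimation under network interference. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Lov\'asz and Szegedy(2006)]{LS} L.~Lov\'asz and B.~Szegedy. Limits of dense graph sequences. \emph{J. Combin. Theory Ser. B}, 96, 2006.
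\bibitem[Lu et~al.(2024)]{LLL} X.~Lu, H.~Li and H.~Liu. Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205, 2024.
\bibitem[Lu et~al.(2026)]{Lu26} Lu et al. Work on uniformly bounded neighborhood interference, 2026, as cited in Section~1.1 of Park and Wager (2026).
\bibitem[Park and Wager(2026)]{PW} B.~Park and S.~Wager. Treatment effect estimation under convergent network interference. arXiv:2603.25032, 2026.
\bibitem[Privault and Torrisi(2015)]{PT} N.~Privault and G.~L. Torrisi. The Stein and Chen--Stein methods for functionals of non-symmetric Bernoulli processes. \emph{ALEA}, 12, 2015.
\bibitem[S\"avje et~al.(2021)]{SAH} F.~S\"avje, P.~Aronow and M.~Hudgens. Average treatment effects in the presence of unknown interference. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Shao and Zhang(2019)]{SZ} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.}, 47, 2019.
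\end{thebibliography}

\appendix

\section{Normal Approximation for Functions of the Treatments}

Let $\G_j=\sigma(W_1,\dots,W_j)$, and let $F$ be a function of the treatments. The difference $D_jF$ does not depend on $W_j$, and $F$ equals its average over $W_j$ plus $\eps_jD_jF$. It follows that
\begin{equation}\label{eq:basic}
F-\E[F\mid\G_j]=\sum_{k>j}\eps_k\,\E[D_kF\mid\G_{k-1}],\qquad\E[\eps_jXF]=q\,\E[XD_jF],
\end{equation}
where $X$ is any function of the treatments other than $W_j$. We use two forms of the Efron--Stein inequality \citep[Theorem~3.1]{BLM}:
\begin{equation}\label{eq:ES}
\Var F\le q\sum_k\E[(D_kF)^2]=\sum_k\E\big[(F-F^{(k)})_+^2\big].
\end{equation}
Here $F^{(k)}$ is obtained by replacing $W_k$ with an independent copy.

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
We may assume that $\E F=0$ and $\sigma=1$. Let $a_j=\E[D_jF\mid\G_{j-1}]$, and let $|a|$ be the vector with entries $|a_j|$. By \eqref{eq:basic}, we have $F=\sum_j\eps_ja_j$ and $q\,\E\norm a^2=1$. Define
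\[
\Gamma=q\sum_ja_jD_jF,\qquad\Lambda=\sum_j\eps_j|a_j|D_jF .
\]

\emph{Step 1: Stein's equation.} Fix $z$, and let $g$ be the bounded solution of $g'(x)-xg(x)=1\{x\le z\}-\Phi(z)$, with $g'(z)$ defined by this equation. By \citet[Lemma~2.3]{CGS}, we have $|g'|\le1$, and $xg(x)$ is nondecreasing with $|xg(x)|\le1$. Hence $\xi(x)=xg(x)+1\{x>z\}$ is nondecreasing, $|\xi|\le2$, and $|g'(x)-g'(y)|\le|\xi(x)-\xi(y)|$.

The quantity $D_j[g(F)]$ is the integral of $g'$ between the two values that $F$ takes as $W_j$ varies, and $F$ is one of these values. Therefore
\[
\big|D_j[g(F)]-g'(F)D_jF\big|\le|D_jF|\,\big|D_j[\xi(F)]\big|=D_jF\cdot D_j[\xi(F)].
\]
By \eqref{eq:basic}, $\E[Fg(F)]=q\sum_j\E\big[a_jD_j[g(F)]\big]$. Applying \eqref{eq:basic} again with $X=|a_j|D_jF$ gives
\[
\big|\E[Fg(F)]-\E[g'(F)\Gamma]\big|\le q\sum_j\E\big[|a_j|D_jF\cdot D_j[\xi(F)]\big]=\E[\Lambda\,\xi(F)].
\]
Consequently,
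\begin{equation}\label{eq:steinbound}
|\P(F\le z)-\Phi(z)|\le\E|\Gamma-1|+2\,\E|\Lambda| .
\end{equation}

\emph{Step 2: replacing $D_jF$ by $a_j$.} We claim that if $c_j$ is $\G_j$-measurable and $|c_j|\le|a_j|$, then
\begin{equation}\label{eq:key}
\E\Big[\Big(\sum_jc_j(D_jF-a_j)\Big)^2\Big]\le\norm M^2 .
\end{equation}
Since $D_jF$ does not depend on $W_j$, we have $a_j=\E[D_jF\mid\G_j]$. Thus \eqref{eq:basic} gives $D_jF-a_j=\sum_{k>j}\eps_ka_{jk}$, where $a_{jk}=\E[D_kD_jF\mid\G_{k-1}]$ satisfies $|a_{jk}|\le M_{jk}$. The sum in \eqref{eq:key} equals $\sum_k\eps_k\sum_{j<k}c_ja_{jk}$, and the inner sum is $\G_{k-1}$-measurable. By orthogonality, the left side of \eqref{eq:key} is
\[
q\sum_k\E\Big[\Big(\sum_{j<k}c_ja_{jk}\Big)^2\Big]\le q\,\E\norm[\big]{M|a|}^2\le\norm M^2q\,\E\norm a^2=\norm M^2 .
\]

\emph{Step 3: the term $\Lambda$.} The sum $\sum_j\eps_j|a_j|a_j$ has second moment $q\sum_j\E a_j^4\le\beta^2$. Taking $c_j=\eps_j|a_j|$ in \eqref{eq:key} gives $\E|\Lambda|\le\beta+\norm M$.

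\emph{Step 4: the term $\Gamma$.} Let $B=q\norm a^2$, so that $\E B=1$. Taking $c_j=a_j$ in \eqref{eq:key} gives $\E|\Gamma-B|\le q\norm M$. For $k<j$ we have $D_ka_j=\E[D_kD_jF\mid\G_{j-1}]$, and for $k\ge j$ we have $D_ka_j=0$. Hence $|a_j-a_j^{(k)}|\le M_{jk}$, and
\[
B-B^{(k)}\le2q\sum_ja_j\big(a_j-a_j^{(k)}\big)\le2q\,(M|a|)_k .
\]
By \eqref{eq:ES} and $q\le1/4$, we get $\Var B\le4q^2\norm M^2\E\norm a^2\le\norm M^2$. Thus $\E|\Gamma-1|\le2\norm M$. Substituting the last two steps into \eqref{eq:steinbound} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:BE}}

We first bound the differences of the outcome totals. Let $J=P+P^\top+P^\top P$.

\begin{lemma}\label{lem:diff}
If $|f_i|\le C$ and $|f_i'|\le C$ for all $i$, then
\[
|D_jS_w|\le C(1+h_n(j)),\qquad\sd(S_w)\le C\sqrt n\,\norm{1+h_n}_2 .
\]
If $v_n\in\F_2^n$, then also $|D_jD_kS_w|\le CJ_{jk}$ for $j\ne k$. Moreover, $\norm J\le2H_n$.
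\end{lemma}

\begin{proof}
Switching $W_j$ moves $R_i$ by $P_{ij}$. This gives the first two bounds in \eqref{eq:general}, and the third when $f_i'$ is $C$-Lipschitz. The $i$th summand of $S_w$ is $1\{W_i=w\}$ times a function of the other treatments. Its $D_j$-difference is therefore bounded by $C$ if $i=j$ and by $CP_{ij}$ otherwise. Its $D_jD_k$-difference is bounded by $CP_{jk}$ if $i=j$, by $CP_{kj}$ if $i=k$, and by $CP_{ij}P_{ik}$ otherwise. Summing over $i$ gives both difference bounds, and \eqref{eq:ES} gives the bound on $\sd(S_w)$.

Finally, $\norm P^2$ is at most the largest row sum of $P$ times its largest column sum, so $\norm P^2\le H_n-1$. Thus $\norm J\le2\norm P+\norm P^2\le1+2\norm P^2\le2H_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
The HT estimator is unbiased, and $1/\pi+1/(1-\pi)=1/q$. By Lemma~\ref{lem:diff}, Proposition~\ref{prop:stein} applies to $n\hat\tau_n^{\HT}$ with $\beta=CH_n/q$ and $M=CJ/q$. This proves the claim with $K=10/q$.

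For the H\'ajek estimator, fix twice continuously differentiable functions $\phi_1,\phi_0$ on $[0,1]$ that agree with $1/x$ and $-1/(1-x)$ on $[\pi/2,(1+\pi)/2]$. Let $F=\sum_w\phi_w(\overline W)S_w$. By Hoeffding's inequality, $\P(F\ne n\hat\tau_n^{\Haj})\le2e^{-n/K}$, and both variables are bounded by $KCn$. Writing $s=n\sd(\hat\tau_n^{\Haj})$, we obtain $|\sd(F)-s|\le KC$.

Next, $n\overline\tau_n=\sum_w\phi_w(\pi)\E S_w$, so
\[
\E F-n\overline\tau_n=\sum_w\Big(\Cov\big(\phi_w(\overline W),S_w\big)+\big(\E\phi_w(\overline W)-\phi_w(\pi)\big)\E S_w\Big).
\]
Here $\sd(\phi_w(\overline W))\le K/\sqrt n$ and $|\E\phi_w(\overline W)-\phi_w(\pi)|\le K/n$, while $\sd(S_w)\le CH_n\sqrt n$ and $|S_w|\le Cn$. Hence $|\E F-n\overline\tau_n|\le KCH_n$.

The first and second differences of $\phi_w(\overline W)$ are bounded by $K/n$ and $K/n^2$. The product rule for differences and Lemma~\ref{lem:diff} give
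\[
|D_jF|\le KCH_n,\qquad|D_jD_kF|\le KC\,(J_{jk}+H_n/n).
\]
The matrix on the right has norm at most $KCH_n$. By Proposition~\ref{prop:stein}, the standardized $F$ is within Kolmogorov distance $KCH_n/\sd(F)$ of $N(0,1)$.

Let $\theta=CH_n/s$. We may assume that $\theta$ is smaller than a suitable constant depending on $\pi$, since otherwise the claim is trivial. The estimates above give $|\sd(F)/s-1|\le K\theta\le1/2$ and $|\E F-n\overline\tau_n|/s\le K\theta$. For $a\in[1/2,2]$ we have $\sup_z|\Phi(az+b)-\Phi(z)|\le|a-1|+|b|$. Hence $(F-n\overline\tau_n)/s$ is within Kolmogorov distance $K\theta$ of $N(0,1)$. Replacing $F$ by $n\hat\tau_n^{\Haj}$ costs at most $2e^{-n/K}$, which is $O(\theta)$ because $s\le2Cn$.
\end{proof}

\section{Linearization of the HT and H\'ajek Estimators}

The lemmas in this section hold for arbitrary graphs and $v_n\in\F_1^n$. Let
\[
\delta_i(x)=f_i(1,x)-f_i(0,x),\qquad r_i(x)=\frac{f_i(1,x)}\pi+\frac{f_i(0,x)}{1-\pi},\qquad x_i=\E R_i=\pi1\{\deg(i)>0\}.
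\]
Substituting $W_i=\pi+\eps_i$ in the HT weights gives
\begin{equation}\label{eq:decomp}
n\hat\tau_n^{\HT}=\sum_i\delta_i(R_i)+\sum_i\eps_ir_i(R_i).
\end{equation}
For a unit with $\deg(i)>0$, set
\[
\kappa_n(i)=1/d_i,\qquad\eta_n(i)=\E\big[\omega(|R_i-\pi|+1/d_i)^2\big]^{1/2}.
\]
For an isolated unit, set both quantities to zero.

\begin{lemma}\label{lem:lin}
Let $\psi_n(j)=r_j(x_j)+\sum_iP_{ij}\delta_i'(\pi)$. Then
\[
\E\Big[\Big(Z_n^{\HT}-\frac1{\sqrt n}\sum_j\psi_n(j)\eps_j\Big)^2\Big]\le2\norm{P^\top\eta_n}_2^2+4C^2\norm{\kappa_n}_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:decomp}, the difference equals $(\Delta_1-\E\Delta_1+\Delta_2)/\sqrt n$, where
\[
\Delta_1=\sum_i\big(\delta_i(R_i)-\delta_i'(\pi)R_i\big),\qquad\Delta_2=\sum_i\eps_iu_i,\qquad u_i=r_i(R_i)-r_i(x_i).
\]
The $D_j$-difference of the $i$th summand of $\Delta_1$ is the integral of $\delta_i'-\delta_i'(\pi)$ over an interval of length $P_{ij}$ containing $R_i$. Hence $|D_j\Delta_1|\le2\sum_iP_{ij}\,\omega(|R_i-\pi|+1/d_i)$. By \eqref{eq:ES} and Minkowski's inequality,
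\[
\Var\Delta_1\le4q\sum_j(P^\top\eta_n)_j^2\le n\norm{P^\top\eta_n}_2^2 .
\]
Since $u_i$ does not depend on $W_i$, two applications of \eqref{eq:basic} give
\[
\E\Delta_2^2=q\sum_i\E u_i^2+q^2\sum_{i\ne j}\E[D_ju_i\,D_iu_j].
\]
The function $r_i$ is $(C/q)$-Lipschitz and $\Var R_i=q\kappa_n(i)$. Thus $q\,\E u_i^2\le C^2\kappa_n(i)$ and $q|D_ju_i|\le CP_{ij}$. As $\sum_{i,j}P_{ij}P_{ji}\le\sum_{i,j}P_{ij}^2=\sum_i\kappa_n(i)$, we conclude that $\E\Delta_2^2\le2C^2n\norm{\kappa_n}_1$.
\end{proof}

The H\'ajek estimator reduces to an HT estimator with centered outcomes.

\begin{lemma}\label{lem:haj}
Let $\mu_w=n^{-1}\sum_i\E f_i(w,R_i)$, and let $\widetilde Z_n$ be $Z_n^{\HT}$ computed from the outcome functions $f_i(w,x)-\mu_w$. With $\overline r_n=n^{-1}\sum_i\E r_i(R_i)$, we have
\[
\widetilde Z_n=Z_n^{\HT}-\frac{\overline r_n}{\sqrt n}\sum_j\eps_j,\qquad Z_n^{\Haj}=\widetilde Z_n+O_p\big(n^{-1/2}\norm{1+h_n}_2\big).
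\]
\end{lemma}

\begin{proof}
The first identity follows from \eqref{eq:decomp}, since centering subtracts $\overline r_n$ from each $r_i$ and a constant from each $\delta_i$. Let $\widetilde S_w$ be the totals of the centered outcomes. They have mean zero, so $n^{-1/2}\widetilde S_w=O_p(\norm{1+h_n}_2)$ by Lemma~\ref{lem:diff}. Since $\overline\tau_n=\mu_1-\mu_0$, on the event $0<\overline W<1$ we have
\[
Z_n^{\Haj}=\frac1{\sqrt n}\Big(\frac{\widetilde S_1}{\overline W}-\frac{\widetilde S_0}{1-\overline W}\Big).
\]
Replacing $\overline W$ by $\pi$ gives $\widetilde Z_n$, and $\overline W-\pi=O_p(n^{-1/2})$.
\end{proof}

The next lemma supplies all of our necessity statements.

\begin{lemma}\label{lem:test}
Let $f_i=f^*$ for all $i$, and put $T_n=Cn^{-1/2}\sum_jh_n(j)\eps_j$. Then $\E T_n^2=qC^2\norm{h_n}_2^2$ and $\E T_n^4\le K(\E T_n^2)^2$. For either estimator, $\{Z_n\}$ is tight if and only if $\norm{h_n}_2=O(1)$, and in that case $Z_n=T_n+o_p(1)$.
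\end{lemma}

\begin{proof}
The moment statements follow by expanding powers of the independent sum. By \eqref{eq:fstar}, we have $r_i=0$ and $\delta_i(x)=C(x-\pi)$. Hence \eqref{eq:decomp} gives $Z_n^{\HT}=T_n$, and Lemma~\ref{lem:haj} gives $Z_n^{\Haj}=T_n+o_p(1+\norm{h_n}_2)$. This settles the bounded case. By the Paley--Zygmund inequality, $\P(T_n^2\ge\E T_n^2/2)\ge1/K$. So $\{Z_n\}$ is not tight if $\norm{h_n}_2\to\infty$ along a subsequence.
\end{proof}

\section{Convergence of Loads}

Assume that $\norm{A_n-\L}_\square\to0$, where $A_n=\rho_n^{-1}G_n$, and that $n\rho_n\to\infty$. Define $\lambda_n$ and $\T_n$ from $A_n$ in the same way as $\lambda$ and $\T$ are defined from $\L$. Then $\lambda_n(i)=\deg(i)/(n\rho_n)$, and $\T_nb=P^\top b$ for every vector $b$. In particular $h_n=\T_n1$. By Fubini's theorem, $\T_n$ and $\T$ are positive contractions of $L^1$. We split the load as
\[
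h_n=h_n^{\rm in}+h_n^{\rm out},\qquad h_n^{\rm in}=\T_n1_\Omega,\qquad h_n^{\rm out}=\T_n1_{\Omega^c}.
\]

\begin{lemma}\label{lem:op}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every bounded $b$, we have $\T_n(b1_\Omega)\to\T b$ in $L^1$. In particular, $h_n^{\rm in}\to h$ in $L^1$ and $\liminf\norm{h_n^{\rm in}}_2\ge\norm h_2$.
\item Under Condition~\ref{cond:conv}, if $b_n$ is uniformly bounded and $b_n\to b$ in $L^1$, then $\T_nb_n\to\T b$ in $L^2$.
\item Under Condition~\ref{cond:conv}, we have $1\{\lambda_n>0\}\to1_\Omega$, $\kappa_n\to0$ and $\eta_n\to0$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For bounded $c$, splitting into positive and negative parts gives
\begin{equation}\label{eq:cut}
\norm[\Big]{\int_0^1c(u)(A_n-\L)(u,\cdot)\,du}_1\le4\norm c_\infty\norm{A_n-\L}_\square\to0 .
\end{equation}
Taking $c=1$ shows that $\lambda_n\to\lambda$ in $L^1$. Suppose first that $b$ vanishes outside $\{\lambda\ge t\}$ for some $t>0$. Put $c=b/\lambda$ on that set and $c=0$ elsewhere. Then $\T_n(c\lambda_n)=\int c(u)A_n(u,\cdot)\,du$, which tends to $\T b$ in $L^1$ by \eqref{eq:cut}. Also,
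\[
\norm{\T_n(c\lambda_n)-\T_nb}_1\le\norm c_\infty\norm{\lambda_n-\lambda}_1\to0 .
\]
For general $b$, approximate $b1_\Omega$ in $L^1$ by $b1\{\lambda\ge t\}$ and use the contraction property. The last assertion follows from Fatou's lemma.

(b) Both parts of the load are nonnegative, so $\norm{h_n}_2^2\ge\norm{h_n^{\rm in}}_2^2+\norm{h_n^{\rm out}}_2^2$. Part (a) and Condition~\ref{cond:conv} force $\norm{h_n^{\rm out}}_2\to0$. Thus $h_n\to h$ in $L^1$. As the $L^2$ norms converge to a finite limit, $h_n\to h$ in $L^2$, and $\{h_n^2\}$ is uniformly integrable. Now
\[
\T_nb_n=\T_n(b1_\Omega)+\T_n(b1_{\Omega^c})+\T_n(b_n-b)\to\T b\quad\text{in }L^1,
\]
since the middle term is bounded in absolute value by $\norm b_\infty h_n^{\rm out}$. Because $|\T_nb_n|\le\norm{b_n}_\infty h_n$, Vitali's theorem gives convergence in $L^2$.

(c) The set $\{\lambda_n>0\}\setminus\Omega$ has measure $\norm{h_n^{\rm out}}_1\to0$. On $\Omega$, the degrees $n\rho_n\lambda_n$ tend to infinity in measure. This proves the first claim. It also shows that, for each fixed $d$, the fraction of units with $0<\deg(i)\le d$ tends to zero. Both $\kappa_n(i)$ and $\eta_n(i)$ are fixed bounded functions of $\deg(i)$ that vanish at zero and tend to zero at infinity, so the other two claims follow.
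\end{proof}

\section{Proofs of Theorems~\ref{thm:conv} and~\ref{thm:iff} and Corollary~\ref{cor:random}}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Assume (ii). For $f\in\F_1$ and $0<t<1-\pi$, the derivative $f'(w,\pi)$ is within $\omega(t)$ of $(f(w,\pi+t)-f(w,\pi))/t$. As in \citet{PW}, applying Definition~\ref{def:conv}(b) at $\pi$ and $\pi+t$ and then letting $t\to0$ gives $v_n'(\cdot,w,\pi)\to\ell'(\cdot,w,\pi)$ in $L^1$. By Lemma~\ref{lem:op}(b), the second term of $\psi_n$ tends to $\cQ$ in $L^2$. By Lemma~\ref{lem:op}(c) and Definition~\ref{def:conv}(b) at $x=0$ and $x=\pi$, the first term tends to $\cR$ in $L^1$, hence in $L^2$ by boundedness. Thus $\psi_n\to\cR+\cQ$ in $L^2$.

Lemma~\ref{lem:op}(b) and (c) also give $\norm{P^\top\eta_n}_2\to0$ and $\norm{\kappa_n}_1\to0$. By Lemmas~\ref{lem:lin} and~\ref{lem:haj},
\[
Z_n^{\HT}=\frac1{\sqrt n}\sum_j\psi_n(j)\eps_j+o_p(1),\qquad Z_n^{\Haj}=\frac1{\sqrt n}\sum_j(\psi_n(j)-\overline r_n)\eps_j+o_p(1).
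\]
Moreover, $|\E r_i(R_i)-r_i(x_i)|\le C\sqrt{\kappa_n(i)/q}$, so $\overline r_n\to\E\cR$. In both sums, the coefficients converge in $L^2$ as step functions. Their squares are therefore uniformly integrable, which makes the largest coefficient $o(\sqrt n)$. The Lindeberg theorem gives normal limits with variances $q\,\E[(\cR+\cQ)^2]$ and $q\,\E[(\cR+\cQ-\E\cR)^2]$. These are the variances in \eqref{eq:V}.

Conversely, assume (i) and use the outcome function $f^*$ for all units and in the limit. Then $\cR=0$ and $\cQ=Ch$, so $V=qC^2\norm h_2^2$ for both estimators, and $h\in L^2$. By Lemma~\ref{lem:test}, $\norm{h_n}_2$ is bounded, $T_n\limd N(0,V)$, and $\E T_n^4$ is bounded. Hence $\E T_n^2\to V$, which is (ii).

If $\lambda>0$ almost everywhere, then $h_n\to h$ in $L^1$ by Lemma~\ref{lem:op}(a). In that case, (ii) and uniform integrability of $\{h_n^2\}$ are each equivalent to convergence in $L^2$.
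\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume Condition~\ref{cond:bal}. By Lemma~\ref{lem:haj}, it suffices to treat the HT estimator, since the centered outcomes belong to $\F_1$ with $2C$ in place of $C$. For $t\in(0,1)$, define
\[
f_i^t(w,x)=\int_0^1f_i\big(w,(1-t)x+ty\big)\,dy .
\]
Then $|f_i^t-f_i|\le Ct$ and $|(f_i^t)'-f_i'|\le\omega(t)+Ct$. In addition,
\[
(f_i^t)'(w,x)=\frac{1-t}t\Big(f_i\big(w,(1-t)x+t\big)-f_i\big(w,(1-t)x\big)\Big),
\]
so $f_i^t\in\F_2$ with $2C/t$ in place of $C$. Let $Z_n^t$ be $Z_n^{\HT}$ computed from these outcomes. Lemma~\ref{lem:diff}, applied to $f_i^t-f_i$, gives
\begin{equation}\label{eq:smooth}
\sup_n\E[(Z_n^t-Z_n)^2]^{1/2}\le q^{-1}(\omega(t)+Ct)\sup_n\norm{1+h_n}_2\to0\qquad(t\to0).
\end{equation}
The same lemma shows that the variances of $Z_n$ and $Z_n^t$ are bounded. Given a subsequence, pass to a further one along which $\Var Z_n\to V$ and $\Var Z_n^t\to V_t$ for all $t\in\{1/2,1/3,\dots\}$. Then $Z_n^t\limd N(0,V_t)$. This is immediate if $V_t=0$, and follows from Theorem~\ref{thm:BE} and $H_n=o(\sqrt n)$ otherwise. By \eqref{eq:smooth}, $V_t\to V$ and $Z_n\limd N(0,V)$.

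Conversely, suppose that the estimator is $\sqrt n$-asymptotically normal when $f_i=f^*$ for all $i$. Lemma~\ref{lem:test} gives $\norm{h_n}_2=O(1)$ and $Z_n=T_n+o_p(1)$. If Condition~\ref{cond:bal} fails, then $\max_jh_n(j)/\sqrt n\to c\in(0,\infty)$ along a subsequence. Separate from $T_n$ one summand with the largest load. The remaining sum is tight and independent of that summand. Along a further subsequence, $Z_n$ therefore converges in law to $Cc\,\eps_1+X$, with $X$ independent of $\eps_1$. By Cram\'er's theorem, a sum of two independent variables is normal only if each is normal or constant. Since $Cc\,\eps_1$ takes exactly two values, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Lemma~1 of \citet{PW}, which rests on Theorem~2.14 of \citet{BCCZ}, states that Definition~\ref{def:conv} holds almost surely in both density regimes once the units are sorted by type. It places no further condition on $\L$, but is stated for outcomes with three bounded derivatives. To cover $\F_1$, fix $w$ and a rational $x$, and apply it to the outcome functions that are constant with value $\ell(t,w,x)$. The common Lipschitz bound extends the convergence to all $x$.

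Part (b) now follows from Lemma~\ref{lem:op}(a), which gives $\norm{h_n}_2\to\infty$, and Lemma~\ref{lem:test}.

For part (a), note that units with $U_i\notin\Omega$ are almost surely isolated. Since $\norm{h_n}_1$ is the fraction of units that are not isolated, the strong law gives $\limsup\norm{h_n}_1\le\P(U_1\in\Omega)=\norm h_1$. By Lemma~\ref{lem:op}(a), it follows that $\norm{h_n^{\rm out}}_1\to0$ and $h_n\to h$ in $L^1$ almost surely.

We next show that, in the original labeling and for $n\ge7$,
\begin{equation}\label{eq:third}
\E[h_n(j)^3\mid U_j]\le K(1+h_*(U_j))^3 .
\end{equation}
Since $0\le P_{ij}\le1$, expanding the cube gives
\[
h_n(j)^3\le3\sum_{k=1}^3\ \sum_{i_1,\dots,i_k}\ \prod_{s=1}^kP_{i_sj},
\]
where the inner sum runs over distinct units other than $j$. Fix such a tuple. Choose $k$ disjoint sets of $m=\lfloor(n-4)/3\rfloor$ units outside $\{j,i_1,\dots,i_k\}$, and let $X_s$ count the neighbors of $i_s$ in the $s$th set. Then $P_{i_sj}\le G_n(i_s,j)/(1+X_s)$, and these $k$ upper bounds are independent given $U_j$.

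Given also $U_{i_s}=u\in\Omega$, the variable $X_s$ is independent of $G_n(i_s,j)$ and is $\mathrm{Bin}(m,p)$ with $p\ge\rho_n\lambda_*(u)$. For such a variable, $\E[1/(1+X_s)]\le1/((m+1)p)$. Therefore
\[
\E\Big[\frac{G_n(i_s,j)}{1+X_s}\ \Big|\ U_j\Big]\le\int_\Omega\frac{\rho_n\L(u,U_j)}{(m+1)\rho_n\lambda_*(u)}\,du=\frac{h_*(U_j)}{m+1}.
\]
There are at most $n^k$ tuples and $n/(m+1)\le6$, so \eqref{eq:third} follows.

By \eqref{eq:third}, exchangeability, and the conditional Jensen and Markov inequalities,
\[
\E\int_0^1h_n^2\,1\{h_n>t\}\le K\int_0^1\min\Big\{(1+h_*)^2,\frac{(1+h_*)^3}t\Big\}.
\]
The right side does not depend on $n$, and tends to zero as $t\to\infty$ because $h_*\in L^2$. Thus $\{h_n^2\}$ is uniformly integrable on the product of the probability space and $[0,1]$. Vitali's theorem gives $\E\norm{h_n-h}_2^2\to0$ in the sorted labeling.

Every subsequence therefore has a further subsequence along which Condition~\ref{cond:conv} holds almost surely. The proof of Theorem~\ref{thm:conv} applies unchanged along subsequences, so the conditional laws converge in probability. Bounded convergence gives the unconditional statement.
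\end{proof}

\end{document}
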